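# Optimal Generalization Bounds for *k*-Partite Ranking with Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajaram and Agarwal bounded the generalization error of $k$-partite ranking algorithms in terms of rank-shatter coefficients. We determine, up to absolute constants, the smallest complexity term that can take the place of these coefficients, for every function class, every $k$ and every matrix of mis-ranking costs. It is the largest number of comparisons that the class can shatter when each comparison must involve one of a few 'pivot' instances. The number of pivots allowed is a parameter of the cost matrix, which we call its width. For the original costs $|l-m|^\alpha$, the width is of order $\min\{k,\sqrt{1+\alpha}\}$. We also obtain a bound of the same leading order for the expected error under the true class probabilities.

## 1 Introduction

A radiologist has an archive of scans, each graded for urgency on a scale from 1 to $k$, and wants a program that sorts new scans so that the urgent ones are read first. Some mistakes matter more than others: exchanging two routine scans is harmless, while placing a routine scan ahead of a critical one is not. She assigns a cost to each kind of mistake and finds a program whose cost on the archive is small. How far can she trust this figure?

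Formally, we are given a sample $S=((x_1,y_1),\ldots,(x_M,y_M))$ of instances $x_i\in\mathcal X$ with ratings $y_i\in\{1,\ldots,k\}$. An algorithm selects a ranking function $f_S$ from a class $\mathcal F$ of real-valued functions on $\mathcal X$, and pays $w_{lm}$ for each mis-ranked pair with ratings $l$ and $m$. Let $\mathbf n=(n_1,\ldots,n_k)$ be the rating counts and $\hat\rho=\mathbf n/M$ the skew vector. For $w_{lm}=|l-m|^\alpha$, the main theorem of Rajaram and Agarwal [11, Theorem 2] states that with probability at least $1-\delta$, the empirical and expected errors satisfy

$$
\big|\widehat R(f_S;S)-R(f_S;\hat\rho)\big|<\sigma(\hat\rho)\sqrt{\frac{8\big(\ln \mathrm{rs}(\mathcal F,2\mathbf n)+\ln(4/\delta)\big)}{M}} . \tag{1}
$$

Here $\sigma(\hat\rho)$ is an explicit scale factor, recalled in Section 2. The rank-shatter coefficient $\mathrm{rs}(\mathcal F,2\mathbf n)$ is the largest number of patterns that $\mathcal F$ can produce on the comparisons between differently rated instances, given $2n_l$ instances of each rating $l$.

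What is the correct complexity term in (1)? There are two natural candidates. Clémençon, Lugosi and Vayatis [4] used the VC dimension of the comparisons induced by $\mathcal F$, and obtained bounds without a logarithmic factor. Livni and Mansour [9] showed that for unweighted Boolean kernels it is enough to control the VC dimension with one argument held fixed. Neither candidate is correct in general. The first can be infinite when the error converges at rate $M^{-1/2}$, and the second is too small for some costs.

These two works are the closest to ours. Their U-statistic arguments also apply to the error under the true class probabilities, a case left open in [11]. However, they control the loss through its range, and so lose the factor $\sigma$. Already for $k=2$ and a minority fraction $\varepsilon$, they give a factor of order $1/\varepsilon$ where $\sigma$ is of order $1/\sqrt\varepsilon$. Other bounds treat two samples [1, 3], multi-sample U-statistics [2], multiclass AUC [17], and general dependence or comparison graphs [12, 14, 16]. General cost matrices have been studied from the viewpoint of Bayes optimality [13]. To our knowledge, the optimal complexity term for a given class and cost matrix has not been identified.

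We define dimensions $d_1(\mathcal F)\le d_2(\mathcal F)\le\cdots$ that interpolate between the two candidates, and a width $\kappa(w)\in[1,k]$ that selects one of them. Let $\Lambda$ be the infimum of the numbers for which $|\widehat R(f_S;S)-R(f_S;\hat\rho)|\le\sigma(\hat\rho)\sqrt{\Lambda/M}$ holds with probability at least $1-\delta$ for all distributions, sample sizes and algorithms. Our main result is that, for $\delta\le 1/8$,

$$
\Lambda\;\asymp\; d_{\kappa(w)}(\mathcal F)+\ln(1/\delta), \tag{2}
$$

with constants independent of $\mathcal F$, $k$, $w$ and $\delta$. Section 2 defines the errors. Section 3 proves the two halves of (2), treats the true class probabilities, and computes the width of the costs used in [11].

## 2 *k*-Partite Ranking Error with Arbitrary Costs

A *cost matrix* is a nonzero symmetric $k\times k$ matrix $w$ with nonnegative entries and zero diagonal. We write $w^{(\alpha)}$ for the matrix with off-diagonal entries $|l-m|^\alpha$, $\alpha\ge0$. For $\mathbf n\in[0,\infty)^k$, put

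$$
\gamma(\mathbf n)=\sum_{l<m}n_ln_m,\qquad c_l(\mathbf n)=\sum_m w_{lm}n_m,\qquad V(\mathbf n)=\sum_l n_l\,c_l(\mathbf n)^2 .
$$

The scale factor in (1) is $\sigma(\rho)=\sqrt{V(\rho)}/\gamma(\rho)$. In the notation of [11], $\sigma^2=\sum_l\rho_lC_{l,\alpha}^2$. We write $h_f(x,x')=\operatorname{sgn}(f(x)-f(x'))$, with $\operatorname{sgn}0=0$.

**Definition 1 (Empirical error).** *For a sample $S$ with rating counts $\mathbf n$, let*

$$
U_f=\sum_{i,j:\,y_i<y_j}w_{y_iy_j}\frac{1+h_f(x_i,x_j)}2,\qquad \widehat R(f;S)=\frac{U_f}{\gamma(\mathbf n)} .
$$

A tie thus counts as half a mistake. Examples are drawn independently from a distribution $\mathcal D$ with class probabilities $\rho^*$ and class-conditional distributions $\mathcal D_l$.

**Definition 2 (Expected error).** *For a probability vector $\rho$, let*

$$
R(f;\rho)=\frac1{\gamma(\rho)}\sum_{l<m}\rho_l\rho_m w_{lm}\,\mathbf E_{x\sim\mathcal D_l,\,x'\sim\mathcal D_m}\frac{1+h_f(x,x')}2 .
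$$

For $w=w^{(\alpha)}$ these are the errors of [11]. Our bounds assert nothing about samples containing a single rating, for which $\widehat R$ is undefined.

We assume that $\mathcal F$ induces at least two different functions $h_f$, and that suprema over $\mathcal F$ are measurable. The letters $K$ and $\eta$ denote positive absolute constants that may change from line to line, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable.

## 3 Generalization Bounds

The bounds involve one parameter of the function class and one of the cost matrix.

**Definition 3 (Pivot dimension).** *A finite set $P\subseteq\mathcal X\times\mathcal X$ is* shattered *by $\mathcal F$ if each of its subsets has the form $\{(x,x')\in P: f(x)>f(x')\}$ for some $f\in\mathcal F$. It* has $r$ pivots *if some set of at most $r$ instances contains a member of every pair in $P$. The* $r$-pivot dimension *$d_r=d_r(\mathcal F)$ is the supremum of the sizes of shattered sets with $r$ pivots. For real $r\ge1$, set $d_r=d_{\lceil r\rceil}$.*

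By our assumption on $\mathcal F$, $d_1\ge1$. Dividing the pivots into groups shows that

$$
d_r\le d_{qr}\le q\,d_r\qquad(q,r\in\mathbb N). \tag{3}
$$

Call a rating $l$ *active* for $\mathbf n$ if $n_lc_l(\mathbf n)>0$. Deleting the inactive ratings changes neither $V$ nor the remaining $c_l$.

**Definition 4 (Width).** *If $V(\mathbf n)>0$, let*

$$
\kappa(w,\mathbf n)^2=\min_\nu\frac1{V(\mathbf n)}\sum_l n_lH_l^2,\qquad H_l=\max_m\frac{w_{lm}n_m}{\nu_m},
$$

*where $l,m$ range over the active ratings and $\nu$ over positive probability vectors on them. If $V(\mathbf n)=0$, let $\kappa(w,\mathbf n)=1$. The* width *of $w$ is $\kappa(w)=\sup_{\mathbf n}\kappa(w,\mathbf n)$.*

The objective is convex and tends to infinity at the boundary of the simplex, so the minimum is attained. We always have $H_l\ge c_l$, and the uniform $\nu$ gives $H_l\le kc_l$. Hence $1\le\kappa(w,\mathbf n)\le k$. Rescaling $w$ or $\mathbf n$ has no effect. The width is a mean-square relative of the total sensitivity of Langberg and Schulman [8].

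**Theorem 1.** *Let $w$ be a cost matrix, and consider any algorithm that returns $f_S\in\mathcal F$. For $0<\delta\le1$, with probability at least $1-\delta$,*

$$
\big|\widehat R(f_S;S)-R(f_S;\hat\rho)\big|\le\frac{\sigma(\hat\rho)}{\sqrt M}\left(K\sqrt{\hat d}+\sqrt{\frac{\ln(1/\delta)}2}\right),
$$

*where $\hat d=\min\{d_{\kappa(w,\hat\rho)},\,M-\max_ln_l\}$. Moreover, $\hat d\le d_{\kappa(w)}$ and $\hat d\le\log_2\mathrm{rs}(\mathcal F,2\mathbf n)$.*

In particular, this bound never exceeds an absolute multiple of (1). The proof uses two standard facts.

The first is McDiarmid's inequality [10]. If changing the $i$th of the independent arguments of a function changes its value by at most $b_i$, then the function exceeds its mean by more than $s$ with probability at most $\exp(-2s^2/\sum_i b_i^2)$.

The second concerns a family $\mathcal C$ of subsets of a finite set, of VC dimension at most $D$, where $D\ge1$. For independent uniform signs $\epsilon_i$ and real $b_i$,

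$$
\mathbf E\sup_{C\in\mathcal C}\Big|\sum_{i\in C}\epsilon_ib_i\Big|\le K\sqrt{D\sum_ib_i^2}. \tag{4}
$$

This is Dudley's entropy integral combined with the VC covering bound for the measure proportional to $b_i^2$ [15, Corollary 2.2.8 and Theorem 2.6.4].

The main step is to replace the many comparisons involving an instance by a single random one, in such a way that most instances share a few partners. We do this by rejection sampling from a common sequence, a form of correlated sampling (see [7]).

**Lemma 1.** *Fix a sample with counts $\mathbf n$, and numbers $a_{ij}$ with $|a_{ij}|\le w_{y_iy_j}$. Then*

$$
\mathbf E\sup_{f\in\mathcal F}\Big|\sum_i\epsilon_i\sum_ja_{ij}h_f(x_i,x_j)\Big|\le K\sqrt{V(\mathbf n)\,d_{\kappa(w,\mathbf n)}} .
$$

*Proof.* Examples with inactive ratings contribute nothing, so discard them. Write $V=V(\mathbf n)$, $\kappa=\kappa(w,\mathbf n)$ and $r=\lceil\kappa\rceil$. Take the optimal $\nu$ in Definition 4. Then $q_j=\nu_{y_j}/n_{y_j}$ is a probability distribution on indices, and

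$$
|a_{ij}|\le H_{y_i}q_j,\qquad\sum_iH_{y_i}^2=\kappa^2V .
$$

Put $b_i=\sum_j|a_{ij}|\le c_{y_i}$, and omit from the outer sum those $i$ with $b_i=0$.

Draw one sequence $J_1,J_2,\ldots$ independently from $q$. Each index $i$ scans this sequence and, using fresh randomness, accepts $J_t$ with probability $|a_{iJ_t}|/(H_{y_i}q_{J_t})$. Let $\tau_i$ be its first acceptance time and $j(i)=J_{\tau_i}$. Then $j(i)$ has law $|a_{ij}|/b_i$. Also, $\tau_i$ is geometric with parameter $b_i/H_{y_i}$, so $\mathbf E\tau_i^2\le2H_{y_i}^2/b_i^2$. For every $f$,

$$
\sum_ja_{ij}h_f(x_i,x_j)=\mathbf E\big[b_i\operatorname{sgn}(a_{i,j(i)})\,h_f(x_i,x_{j(i)})\big].
$$

By Jensen's inequality and the symmetry of the signs, it suffices to bound $\mathbf E\sup_f|\sum_i\epsilon_ib_ih_f(x_i,x_{j(i)})|$.

Let $I_0=\{i:\tau_i\le r\}$ and $I_u=\{i:2^{u-1}r<\tau_i\le2^ur\}$ for $u\ge1$. Put $V_u=\sum_{i\in I_u}b_i^2$. Then $V_0\le V$, and for $u\ge1$ Markov's inequality gives

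$$
\mathbf EV_u\le\sum_i\frac{b_i^2\,\mathbf E\tau_i^2}{4^{u-1}r^2}\le8\cdot4^{-u}V .
$$

The pairs $(x_i,x_{j(i)})$ with $i\in I_u$ have $2^ur$ pivots. By (3), the sets $\{i\in I_u:f(x_i)>f(x_{j(i)})\}$ therefore form a family of VC dimension at most $2^ud_r$. The same holds with the inequality reversed, and $h_f$ is the difference of the two indicators. Applying (4) conditionally on the sampling, and then averaging, gives the bound

$$
2K\sum_{u\ge0}\sqrt{2^ud_r\cdot8\cdot4^{-u}V}\le20K\sqrt{d_rV}.\qquad\square
$$

**Lemma 2.** *Suppose the examples are independent, though not necessarily identically distributed. For $p\ge1$,*

$$
\Big\|\sup_{f\in\mathcal F}|U_f-\mathbf EU_f|\Big\|_p\le K\Big\|\sqrt{V(\mathbf n)\,(d_{\kappa(w,\mathbf n)}+p)}\Big\|_p .
$$

*For a single constant function $f$, the same holds with the dimension replaced by $0$.*

*Proof.* We use standard decoupling and symmetrization (see [5]). Write $U_f=\sum_{i<j}g^f_{ij}$, where

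$$
g^f_{ij}=g^f_{ji}=\tfrac12w_{y_iy_j}\big(1+\operatorname{sgn}(y_j-y_i)\,h_f(x_i,x_j)\big).
$$

For $A\subseteq\{1,\ldots,M\}$, let $U_f^A=\sum_{i\in A,j\notin A}g^f_{ij}$. Since $U_f$ is twice the average of $U_f^A$ over all $A$, it suffices to treat a fixed $A$. Let $\mathbf E_A$ integrate over the examples indexed by $A$. Then

$$
U_f^A-\mathbf EU_f^A=(U_f^A-\mathbf E_AU_f^A)+\mathbf E_A(U_f^A-\mathbf E_{A^c}U_f^A).
$$

Given the examples outside $A$, the first term is a sum of independent centered terms indexed by $i\in A$. By symmetrization, the supremum of its absolute value has norm at most $2\|T_A\|_p$, where

$$
T_A=\sup_f\Big|\sum_{i\in A}\epsilon_i\sum_{j\notin A}g^f_{ij}\Big| .
$$

By Jensen's inequality, the second term likewise contributes at most $2\|T_{A^c}\|_p$.

Now condition on the sample. The part of $g^f_{ij}$ that does not involve $f$ contributes at most $\sqrt V/2$ to the mean of $T_A$. The other part contributes at most $K\sqrt{Vd_{\kappa(w,\mathbf n)}}$ by Lemma 1, and vanishes for constant $f$. Flipping $\epsilon_i$ changes $T_A$ by at most $2c_{y_i}$. By McDiarmid's inequality, the conditional $L_p$ norm of $T_A$ thus exceeds its conditional mean by at most $K\sqrt{pV}$. Integrating over the sample completes the proof. $\square$

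*Proof of Theorem 1.* Condition on the ratings, so that $\mathbf EU_f=\gamma(\mathbf n)R(f;\hat\rho)$. Let $\Delta=\sup_f|U_f-\mathbf EU_f|$. If $l_0$ is a most frequent rating, the Cauchy–Schwarz inequality gives

$$
0\le U_f\le\sum_{l<m}w_{lm}n_ln_m\le\sum_{l\ne l_0}n_lc_l(\mathbf n)\le\sqrt{(M-n_{l_0})V(\mathbf n)} . \tag{5}
$$

Together with Lemma 2 for $p=1$, this shows that $\mathbf E\Delta\le K\sqrt{\hat d\,V(\mathbf n)}$. Changing $x_i$ changes $\Delta$ by at most $c_{y_i}(\mathbf n)$. Hence, with probability at least $1-\delta$,

$$
\Delta\le\mathbf E\Delta+\sqrt{V(\mathbf n)\ln(1/\delta)/2}.
$$

The bound follows because $\sqrt{V(\mathbf n)}/\gamma(\mathbf n)=\sigma(\hat\rho)/\sqrt M$.

The inequality $\hat d\le d_{\kappa(w)}$ is immediate. For the last claim, list $2M$ positions rating by rating, with $2n_l$ positions of rating $l$. Match position $i$ to position $i+\max\{M,2n_{l_0}\}$ whenever the latter exists. This yields at least $M-n_{l_0}\ge\hat d$ disjoint pairs of differently rated positions. Placing $\hat d$ shattered pairs on them shows that $\mathrm{rs}(\mathcal F,2\mathbf n)\ge2^{\hat d}$. $\square$

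Our second result shows that $d_{\kappa(w)}$ cannot be improved for any class or any cost matrix. Call $w$ *monotone* if $w_{l'm'}\ge w_{lm}$ whenever $l'\le l<m\le m'$.

**Theorem 2.** *Let $w$ be a cost matrix and $d$ a positive integer with $d\le d_{\kappa(w)}(\mathcal F)$.*

*(a) There is a finitely supported $\mathcal D$ with $\sigma(\rho^*)>0$ such that, for each $0<\delta\le1/8$ and all sufficiently large $M$, with probability greater than $\delta$,*

$$
\max_{f\in\mathcal F}\big(R(f;\hat\rho)-\widehat R(f;S)\big)>\eta\,\sigma(\hat\rho)\sqrt{\frac{d+\ln(1/\delta)}M}.
$$

*The same holds with $R(f;\rho^*)$ in place of $R(f;\hat\rho)$.*

*(b) If $w$ is monotone and $d\le d_1(\mathcal F)$, then $\rho^*$ can be prescribed to be any probability vector with $V(\rho^*)>0$.*

An algorithm may return the maximizer, so Theorems 1 and 2 together prove (2).

The proof starts from the dual of the program in Definition 4. By sampling from a dual solution, we show that large width forces the existence of many pairs of ratings that behave as almost separate bipartite problems.

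**Lemma 3.** *Suppose $V(\mathbf n)>0$. There are $r\ge\kappa(w,\mathbf n)/432$ pairs $(l_s,m_s)$, made up of $2r$ distinct ratings, with the following property. For each $1\le q\le r$, there are a probability vector $\rho$ supported on the first $q$ pairs and a number $Q>0$ such that, for all $s\le q$,*

$$
\rho_{l_s}(w_{l_sm_s}\rho_{m_s})^2=Q,\qquad c_{l_s}(\rho)\le\tfrac98w_{l_sm_s}\rho_{m_s},\qquad V(\rho)\le560\,qQ . \tag{6}
$$

*Proof.* Work with the active ratings, and write $\kappa,V,c_l$ for the values at $\mathbf n$. Take the optimal $\nu$, and put

$$
Q=\sum_ln_lH_l^2=\kappa^2V,\qquad\mu_l=n_lH_l^2/Q .
$$

At the minimum, the objective has a subgradient with all coordinates equal. Thus there are probability vectors $(p_{lm})_m$, supported on the indices $m$ attaining $H_l$, for which $\sum_ln_lH_l^2p_{lm}/\nu_m$ does not depend on $m$. Multiplying by $\nu_m$ and summing shows that the common value is $Q$. The distribution $\mu_lp_{lm}$ on pairs therefore has marginals $\mu$ and $\nu$.

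Set $a_l=n_l/\mu_l$ and $b_m=n_m/\nu_m$. Every pair $(l,m)$ in the support of this distribution satisfies

$$
w_{lm}b_m=H_l,\qquad a_lH_l^2=Q,\qquad\sqrt{b_m}\,w_{lm}a_l\le\sqrt{b_m}\,H_m\frac{\nu_l}{\mu_l}=\sqrt{Q\frac{\mu_m}{\nu_m}}\;\frac{\nu_l}{\mu_l}. \tag{7}
$$

In particular, $l\ne m$. Draw $N=\lceil\kappa/72\rceil$ pairs $(l_s,m_s)$ independently. Measure the effect of the other pairs on a rating $y$ by

$$
G_s(y)=\sum_{s'\ne s}\big(w_{yl_{s'}}a_{l_{s'}}+w_{ym_{s'}}b_{m_{s'}}\big).
$$

The function $G_s$ is independent of the $s$th pair, and $\mathbf EG_s(y)=2(N-1)c_y\le\kappa c_y/36$. By Cauchy–Schwarz,

$$
\mathbf E\frac{G_s(l_s)}{H_{l_s}}\le\frac{\kappa}{36Q}\sum_ln_lH_lc_l\le\frac1{36},\qquad
\mathbf E\Big[\sqrt{b_{m_s}}\,G_s(m_s)\Big]\le\frac\kappa{36}\sum_m\sqrt{\nu_mn_m}\,c_m\le\frac{\sqrt Q}{36}.
$$

The ratios $\nu_{l_s}/\mu_{l_s}$ and $\mu_{m_s}/\nu_{m_s}$ both have mean $1$. Call $s$ *good* if both ratios are at most $8$ and

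$$
G_s(l_s)\le H_{l_s}/8,\qquad\sqrt{b_{m_s}}\,G_s(m_s)\le\sqrt Q .
$$

By Markov's inequality, $s$ fails to be good with probability at most $\frac18+\frac18+\frac8{36}+\frac1{36}=\frac12$. Fix an outcome with at least $N/2$ good indices.

If $s\ne s'$ are good, then $l_s\ne l_{s'}$ and $m_s\ne m_{s'}$, since by (7) either equality would give $G_s(l_s)\ge H_{l_s}$. Each good pair therefore shares a rating with at most two other good pairs. Greedy selection yields $r\ge N/6\ge\kappa/432$ disjoint good pairs, which we number first.

For $s\le q$, put mass $a_{l_s}$ on $l_s$ and mass $b_{m_s}$ on $m_s$. The first two relations in (6) hold for these masses by (7) and goodness. For the same reasons, $l_s$ contributes at most $(9/8)^2Q$ to $V$, and $m_s$ at most $(8^{3/2}+1)^2Q$. These sum to less than $560Q$. Normalizing the masses and rescaling $Q$ accordingly preserves all three relations. $\square$

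For a finitely supported distribution $\pi$, a *$\pi$-bridge* is a centered Gaussian vector $(\xi(x))_x$ with covariance $\operatorname{diag}(\pi)-\pi\pi^{\mathsf T}$. Its coordinates sum to zero, and $\sum_x\xi(x)\psi(x)$ has variance $\operatorname{Var}_\pi\psi$.

**Lemma 4.** *Let $P_1,\ldots,P_q$ be disjoint sets of $p\ge1$ pairs each, whose union is shattered. Suppose every pair in $P_s$ contains $z_s$, and let $L_s$ be the set of the other members of these pairs. Let $\pi_s$ put mass $15/16$ on $z_s$ and spread the rest uniformly over $L_s$. Let the $\xi_s$ be independent $\pi_s$-bridges, and let*

$$
Z_f=\frac1{\sqrt q}\sum_{s=1}^q\sum_x\xi_s(x)\psi_{s,f}(x),\qquad\text{where }\;|\psi_{s,f}(x)-h_f(x,z_s)|\le\tfrac18 .
$$

*Then for $0<\delta\le1/8$, we have $\sup_fZ_f>\eta\sqrt{qp+\ln(1/\delta)}$ with probability greater than $2\delta$.*

*Proof.* A shattered set contains no pair $(x,x)$ and no pair together with its reverse. Hence $|L_s|=p$ and $z_s\notin L_s$. Put $u_f(s,x)=\psi_{s,f}(x)-\psi_{s,f}(z_s)$, which is within $1/4$ of $h_f(x,z_s)$. Then

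$$
Z_f=q^{-1/2}\sum_s\sum_{x\in L_s}\xi_s(x)u_f(s,x).
$$

Let $\theta(s,x)=1/2$ if $(x,z_s)\in P_s$, and $\theta(s,x)=-1/2$ if $(z_s,x)\in P_s$. By shattering, we can choose $f$ so that every $h_f(x,z_s)-\theta(s,x)$ has the sign of $\xi_s(x)$ and absolute value at least $1/2$. For this $f$,

$$
\xi_s(x)\big(u_f(s,x)-\theta(s,x)\big)\ge|\xi_s(x)|/4 .
$$

Each $\xi_s(x)$ is centered with variance at least $1/(32p)$, so $\mathbf E\sup_fZ_f\ge\eta_1\sqrt{qp}$ for an absolute $\eta_1>0$. Every $Z_f$ has variance at most $(9/8)^2$, and by the Gaussian Poincaré inequality so does $\sup_fZ_f$. Chebyshev's inequality now gives $\sup_fZ_f>\eta_1\sqrt{qp}-3$ with probability greater than $1/2$.

Next choose $f$ with $f(x)>f(x')$ for every pair $(x,x')$ in the union. Then all $|u_f(s,x)|\ge3/4$, so $\operatorname{Var}Z_f\ge\frac{15}{256}\cdot\frac9{16}$. By the Gaussian lower tail bound, $Z_f>\eta_2\sqrt{\ln(1/\delta)}$ with probability greater than $2\delta$, for an absolute $\eta_2>0$. Since $\ln(1/\delta)>1$, the larger of the two thresholds is at least $\eta\sqrt{qp+\ln(1/\delta)}$. $\square$

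*Proof of Theorem 2.* Let $\mathcal D$ be finitely supported, and write $\rho=\rho^*$. On its support, $\mathcal F$ induces only finitely many functions $h_f$. The empirical error is obtained from Definition 2 by substituting $\hat\rho$ and the empirical class-conditional distributions. By the multinomial central limit theorem and the delta method, jointly in $f$,

$$
\sqrt M\big(R(f;\hat\rho)-\widehat R(f;S)\big)\;\Rightarrow\;\frac1{2\gamma(\rho)}\sum_l\sqrt{\rho_l}\sum_x\xi_l(x)\phi_{l,f}(x). \tag{8}
$$

Here the $\xi_l$ are independent $\mathcal D_l$-bridges, and

$$
\phi_{l,f}(x)=\sum_m\operatorname{sgn}(l-m)\,w_{lm}\rho_m\,\mathbf E_{x'\sim\mathcal D_m}h_f(x,x').
$$

At the same time, $\sqrt M(R(f;\rho)-R(f;\hat\rho))$ converges to a centered Gaussian vector. This vector comes from the fluctuations of $\hat\rho$ and is independent of the bridges.

We shall choose $\mathcal D$ so that the limit in (8) has the law of $\beta Z_f$, with $Z_f$ as in Lemma 4, $\beta\ge\eta\sigma(\rho)>0$ and $qp\ge\eta d$. Since $\sigma(\hat\rho)\to\sigma(\rho)$ in probability, Lemma 4 and the portmanteau theorem then give the claim for $R(f;\hat\rho)$, with probability greater than $2\delta$. At a maximizer of $Z_f$, the additional independent Gaussian term is nonnegative with conditional probability at least $1/2$. This gives the claim for $R(f;\rho^*)$.

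(a) Apply Lemma 3 to a vector $\mathbf n$ with $V(\mathbf n)>0$ and $\kappa(w,\mathbf n)\ge\kappa(w)/2$. Then $\lceil\kappa(w)\rceil\le864r$. By (3), there is a shattered set of $d'=\lceil d/864\rceil$ pairs with $r$ pivots.

Assign each pair to a pivot that it contains, and cut the pairs of each pivot into groups of size $p=\lceil d'/(2r)\rceil$. At most $r(p-1)<d'/2$ pairs are left over. Keep $r$ of the groups, or all of them if there are fewer. The $q\le r$ groups kept satisfy $qp\ge d'/2$.

Take $\rho$ from Lemma 3 for this $q$. Let $\mathcal D_{l_s}=\pi_s$, and let $\mathcal D_{m_s}$ be the point mass at $z_s$, whose bridge is zero. By the second relation in (6),

$$
\phi_{l_s,f}=\operatorname{sgn}(l_s-m_s)\,w_{l_sm_s}\rho_{m_s}\,\psi_{s,f},
$$

with $\psi_{s,f}$ within $1/8$ of $h_f(\cdot,z_s)$. The signs can be absorbed into the bridges. The other two relations in (6) give

$$
\beta=\frac{\sqrt{qQ}}{2\gamma(\rho)}\ge\frac{\sigma(\rho)}{2\sqrt{560}}.
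$$

(b) Take a shattered set of $d$ pairs with one pivot, so that $q=1$ and $p=d$. Let $\mathcal D_l=\pi_1$ for all $l$. Split $c_l(\rho)=c_l^-+c_l^+$ into the sums over $m<l$ and $m>l$, and put $T_l=c_l^--c_l^+$. Then $\phi_{l,f}=T_l\psi_f$, where $\psi_f=\mathbf E_{x'\sim\pi_1}h_f(\cdot,x')$ is within $1/8$ of $h_f(\cdot,z_1)$. Thus $\beta=\|T\|/(2\gamma(\rho))$, where $\|T\|^2=\sum_l\rho_lT_l^2$. It remains to show that $\sqrt{V(\rho)}\le4\|T\|$.

Let $y$ be a median of $\rho$, and put

$$
\Gamma=\sum_{l\le y<m}w_{lm}\rho_l\rho_m=\sum_{m>y}\rho_mT_m .
$$

By Cauchy–Schwarz, $\Gamma^2\le\frac12\sum_{m>y}\rho_mT_m^2$. For $l'\le y\le l$, monotonicity gives $c_l^+\le\sum_{m>y}w_{l'm}\rho_m$. Averaging over $l'\le y$, a set of mass at least $1/2$, yields $c_l^+\le2\Gamma$. Therefore

$$
\sum_{l\ge y}\rho_l(c_l^+)^2\le2\sum_{m>y}\rho_mT_m^2 .
$$

Adding the mirror-image inequality for $c^-$ gives $\|\min(c^-,c^+)\|\le\sqrt2\|T\|$. Since $c_l=|T_l|+2\min(c_l^-,c_l^+)$, we obtain $\sqrt{V(\rho)}\le(1+2\sqrt2)\|T\|\le4\|T\|$. $\square$

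We now turn to the true class probabilities. The next bound involves only the observed skew vector, and differs from the rate in (2) by a term of order $1/M$. By Theorem 2, its leading term is optimal.

**Theorem 3.** *Let $d=d_{\kappa(w)}(\mathcal F)<\infty$, $B=\max_{l,m}w_{lm}$ and $t=\ln(8/\delta)$, where $0<\delta\le1$. For any algorithm that returns $f_S\in\mathcal F$, with probability at least $1-\delta$,*

$$
\big|\widehat R(f_S;S)-R(f_S;\rho^*)\big|\le K\left(\sigma(\hat\rho)+\frac B{\gamma(\hat\rho)}\sqrt{\frac tM}\right)\sqrt{\frac{d+t}M}.
$$

*Proof.* Put $\hat v=\sqrt{V(\hat\rho)}$ and $v=\sqrt{V(\rho^*)}$. We first show that

$$
\|\hat v-v\|_t\le KB\sqrt{t/M}. \tag{9}
$$

Let $\tilde v=\big(\frac1M\sum_ic_{y_i}(\rho^*)^2\big)^{1/2}$. The Euclidean triangle inequality gives

$$
|\hat v-\tilde v|^2\le\frac1M\sum_i\big(c_{y_i}(\hat\rho)-c_{y_i}(\rho^*)\big)^2 .
$$

As $t\ge2$, Minkowski's inequality yields $\|\hat v-\tilde v\|_t\le\|c_{y_1}(\hat\rho)-c_{y_1}(\rho^*)\|_t$. Given $y_1$, the variable $c_{y_1}(\hat\rho)$ is an average of independent terms in $[0,B]$, with mean within $B/M$ of $c_{y_1}(\rho^*)$. By Hoeffding's inequality, the last norm is at most $KB\sqrt{t/M}$.

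By Bernstein's inequality, for each $u>0$, with probability at least $1-2e^{-u}$,

$$
|\tilde v^2-v^2|\le Bv\sqrt{2u/M}+B^2u/M .
$$

This implies $|\tilde v-v|\le3B\sqrt{u/M}$: divide by $v$ if $v\ge B\sqrt{u/M}$, and take square roots otherwise. Integrating the tail proves (9).

Write $\hat\gamma=\gamma(\hat\rho)$ and $\bar\gamma=(1-1/M)\gamma(\rho^*)$. Then $U_f=M^2\hat\gamma\widehat R(f;S)$ and, unconditionally, $\mathbf EU_f=M^2\bar\gamma R(f;\rho^*)$. A random variable exceeds $e$ times its $L_t$ norm with probability at most $\delta/8$. Apply this to Lemma 2 with $p=t$, bounding $\|\hat v\|_t$ by (9). Apply it again to (9), to replace $v$ by $\hat v$. With probability at least $1-\delta/4$, we get

$$
\sup_f\big|\hat\gamma\widehat R(f;S)-\bar\gamma R(f;\rho^*)\big|\le K\Big(\hat v+B\sqrt{t/M}\Big)\sqrt{(d+t)/M}. \tag{10}
$$

Repeat the argument for the costs $w^{(0)}$ and a single constant function. Both errors then equal $1/2$, the dimension is absent, and $V(\hat\rho)=\sum_l\hat\rho_l(1-\hat\rho_l)^2\le2\hat\gamma$. Hence, with probability at least $1-\delta/4$,

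$$
|\hat\gamma-\bar\gamma|\le K\big(\sqrt{\hat\gamma t/M}+t/M\big). \tag{11}
$$

Suppose both events hold, and let $\eta$ be a sufficiently small constant. If $t/(M\hat\gamma)\ge\eta$, the claim holds for large enough $K$, since both errors lie in $[0,B]$. Otherwise, (11) gives $|\hat\gamma-\bar\gamma|\le K\sqrt{\hat\gamma t/M}\le\hat\gamma/2$. By (5) and the inequality $1-\max_l\hat\rho_l\le2\hat\gamma$, we have $\widehat R\le\hat v\sqrt{2/\hat\gamma}$. Therefore

$$
\frac{\hat\gamma}2|\widehat R-R|\le|\hat\gamma\widehat R-\bar\gamma R|+\widehat R\,|\hat\gamma-\bar\gamma|\le|\hat\gamma\widehat R-\bar\gamma R|+K\hat v\sqrt{t/M},
$$

and (10) completes the proof. $\square$

To apply these results, one needs to know the width. We compute it for the costs of [11].

**Theorem 4.** *If $w$ satisfies the triangle inequality, then $\kappa(w)\le3$. For all $k\ge2$ and $\alpha\ge0$,*

$$
\eta\min\{k,\sqrt{1+\alpha}\}\le\kappa(w^{(\alpha)})\le K\min\{k,\sqrt{1+\alpha}\}.
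$$

*Proof.* Let $\rho$ be a probability vector with $V(\rho)>0$. The first claim follows the usual sensitivity argument for medians (cf. [8]). Put $\bar c=\sum_m\rho_mc_m$. Averaging the triangle inequality gives $w_{lm}\le c_l+c_m$ and $\bar c\le2c_l$. Thus $w_{lm}\le c_l(1+2c_m/\bar c)$, and the choice $\nu_m=\rho_m(1+2c_m/\bar c)/3$ gives $H_l\le3c_l$. This also covers $w^{(\alpha)}$ for $\alpha\le1$.

For $\alpha>1$, consider the norm $(\sum_m\rho_m|u-vm|^\alpha)^{1/\alpha}$ on points $(u,v)\in\mathbb R^2$. For $0<\varepsilon\le1$, a convex body inside a disc of radius $2$ is contained in a convex polygon with at most $K/\sqrt\varepsilon$ sides, at Hausdorff distance at most $\varepsilon$ from the body [6]. By John's theorem, a linear map places the unit ball of our norm between the centered discs of radii $1$ and $\sqrt2$. Taking $\varepsilon=1/\alpha$, we find that this ball lies in a polygon with $N\le K\sqrt\alpha$ vertices $(u_j,v_j)$, each of norm at most $1+1/\alpha$.

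The point $(l,1)/c_l^{1/\alpha}$ has norm $1$, so convexity gives

$$
\frac{|l-m|^\alpha}{c_l}\le s_m:=\sum_{j=1}^N|u_j-v_jm|^\alpha,\qquad\text{while}\qquad\sum_m\rho_ms_m\le eN .
$$

With $\nu_m$ proportional to $\rho_ms_m$, we get $H_l\le eNc_l$. Together with $\kappa\le k$, this proves the upper bound.

For the lower bound, let $r=\lfloor\min\{k/4,\sqrt\alpha/3\}\rfloor$. Since $\kappa\ge1$, we may assume $r\ge1$. Put $L=3r$ and $\beta=\alpha/L$, and divide all costs by $L^\alpha$. For $1\le s\le r$, let

$$
n_s=e^{\beta s},\qquad n_{L+s}=e^{-2\beta s},
$$

and let all other entries of $\mathbf n$ be zero. As $w_{L+s,s}=1$, every $\nu$ satisfies $\sum_ln_lH_l^2\ge\sum_{s\le r}\nu_s^{-2}\ge r^3$.

Costs within either group of ratings are at most $3^{-\alpha}$. Between the groups, the inequalities $\alpha\ge L^2$ and $\ln(1+u)\le u-u^2/4$ for $|u|<1$ give

$$
w_{L+s,s'}\le e^{\beta(s-s')-(s-s')^2/4}.
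$$

Since $\sum_{j\in\mathbb Z}e^{-j^2/4}<4$ and every $n_l\le e^{\alpha/3}$, each of the $2r$ ratings satisfies

$$
\sqrt{n_l}\,c_l(\mathbf n)\le4+r\,3^{-\alpha}e^{\alpha/2}\le5 .
$$

Hence $V(\mathbf n)\le50r$, and $\kappa(w^{(\alpha)})\ge r/\sqrt{50}$. $\square$

By (3), the optimal complexity term in the setting of [11] is therefore $d_{\min\{k,\sqrt{1+\alpha}\}}(\mathcal F)$, up to absolute constants. For bounded $\alpha$, Theorem 2(b) shows that it is optimal at every nondegenerate vector of class probabilities.

Two classes illustrate the range of behaviour. For linear ranking functions on $\mathbb R^d$, comparisons are homogeneous halfspaces in $x-x'$, so $d_r=d$ for all $r$. The complexity term is then $d$ for every cost matrix, whereas [11, Theorem 3] gives a term of order $k^2d\ln M$.

At the other extreme, let $\mathcal X=\mathbb N\times\{0,1\}$ and take all functions $f(j,b)=3j+s_jb$ with $s_j\in\{-1,1\}$. Only the comparisons of $(j,0)$ with $(j,1)$ depend on $f$, so $d_r=r$. Here (1) does not tend to zero, the VC dimension used in [4] is infinite, and the dimension with one argument fixed is $1$. The correct complexity term is of order $\min\{k,\sqrt{1+\alpha}\}$.

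Large width can also occur with bounded costs. Suppose only adjacent ratings are compared, so that $w_{lm}=1$ if $|l-m|=1$ and $w_{lm}=0$ otherwise. Put unit mass on $3s-2$ and $3s-1$ for $1\le s\le r=\lfloor(k+1)/3\rfloor$. Then $V=2r$ and $\sum_ln_lH_l^2\ge(2r)^3$, so the width is of order $k$.

## 4 Conclusion

The complexity that governs generalization in $k$-partite ranking depends jointly on the function class and the costs. The costs determine a number of pivots, and the class matters through the comparisons it can shatter around that many pivots. The resulting bound is optimal for every class and cost matrix, and extends to the true class probabilities with the same leading order.

We have not optimized the absolute constants, so (1) may still be numerically smaller on small samples. Our lower bounds hold for sufficiently large $M$ and concern the gap between empirical and expected error. For general costs they use a worst-case skew vector. Determining the optimal term at each fixed skew vector, and the minimax excess error, remains open for general costs.
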